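\documentclass[12pt, leqno]{amsart}
\usepackage{amssymb, amsfonts, amsthm}

\DeclareMathOperator{\pf}{pf}
\DeclareMathOperator{\tr}{tr}
\newcommand{\softO}{\widetilde O}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\makeatletter
\let\c@equation\c@theorem
\makeatother
\numberwithin{equation}{section}

\begin{document}

\title[Division-free Pfaffians in matrix multiplication time]{A division-free algorithm for computing Pfaffians in matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\bf Abstract.}
We compute the Pfaffian and the Pfaffian characteristic polynomial of an alternating $2n\times 2n$ matrix over any commutative ring, without divisions, in $O(n^\omega)$ ring operations and in depth $O(\log^2 n)$. Here $\omega>2$ is the exponent of any bilinear matrix multiplication algorithm over that ring. The computation consists of $O(\log n)$ multiplications of polynomial matrices, interleaved with truncations. For a matrix supported on $s\ge n$ given positions, $n^2s^{1-1/(\omega-1)}$ operations suffice, up to logarithmic factors.

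The algorithm builds on Villard's algorithm for determinants, whose output gives the Pfaffian only if one can divide by $2$. We also show that the Pfaffian characteristic polynomials of all $n$ central principal submatrices can be computed together, without divisions, in $O(n^{\omega+1/2}\log n)$ operations.

\vspace{7pt}
{\bf Mathematics Subject Classification.} 15A15, 68W30.

\vspace{7pt}
{\bf Keywords.}
Pfaffian,
Division-free algorithms,
Matrix multiplication,
Characteristic polynomial.

\vspace{15pt}

\section{Introduction}
\label{section-introduction}

Let $R$ be a commutative ring with $1$. Let $A=[a_{ij}]$ and $B=[b_{ij}]$ be $2n\times 2n$ matrices over $R$ which are \emph{alternating}, that is, skew-symmetric with zero diagonal. Bird's truncation $\mu$ \cite{bird} erases the part of a square matrix below the diagonal and replaces each diagonal entry by minus the sum of the later ones. Prze\'zdziecki \cite{prz} studies the matrices
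$$
  F^{1,0}_{AB}=A,\qquad
  F^{p,p}_{AB}=\mu(F^{p,p-1}_{AB})B,\qquad
  F^{p+1,p}_{AB}=\mu(F^{p,p}_{AB})A
$$
and obtains the following result.

\begin{theorem}[Prze\'zdziecki]\label{theorem-prz}
The $(1,1)$ entry of $F^{n,n}_{AB}$ is $-\pf A\cdot\pf B$, and the remaining entries vanish.
\end{theorem}

Throughout, we fix a number $\omega>2$ such that, for some $b\ge2$, a bilinear algorithm with coefficients in $R$ multiplies $b\times b$ matrices with at most $b^\omega$ products. For example, $\omega=3$ and $\omega=\log_27$ \cite{strassen69} are available over every ring. Theorem \ref{theorem-prz} gives the Pfaffian in $O(n^{\omega+1})$ operations. For determinants, the extra factor $n$ was recently removed in \cite{villard}.

\begin{theorem}[Villard]\label{theorem-villard}
The characteristic polynomial of an $n\times n$ matrix over $R$ can be computed with $O(n^\omega)$ additions, subtractions and multiplications.
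\end{theorem}

We remove it for Pfaffians. Let $J=J_n$ and $N$ be the $2n\times 2n$ matrices whose only nonzero entries are
$$
  J_{i,2n+1-i}=\begin{cases}1&\text{if }i\le n,\\-1&\text{if }i>n,\end{cases}
  \qquad\qquad
  N_{i+1,i}=1\quad\text{for } i\ne n,2n.
$$
Then $J^{-1}=-J$ and $\pf J=1$. The Pfaffian characteristic polynomial of $A$ is
$$
  \pf(\lambda J-A)=\lambda^n+c_1\lambda^{n-1}+\cdots+c_n,
  \qquad c_n=(-1)^n\pf A.
$$

Our matrices have entries in $R[z,x,x^{-1}]$. We write $E_+$ for the part of a matrix $E$ which carries positive powers of $x$, and $E_-=E-E_+$. Suppose that $n$ is a power of two, and choose a chain $1=d_0<d_1<\cdots<d_k=n$ of powers of two. Put
$$
  T=N-zJA,\qquad H=I+xT.
$$
The algorithm has one stage for each member $d$ of the chain, in increasing order. In that stage $H$ has order $m=2n/d$, and $e$ denotes the next member of the chain, with $e=n$ if $d=n$.

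\begin{enumerate}
\item[(A1)] Let $C$ be the coefficient of $x^dz^0$ in $H$, and set
\begin{gather*}
  W=\begin{bmatrix}x^{-d}I&0\\H&x^dI\end{bmatrix},\qquad
  X=\begin{bmatrix}0&I\\-I&x^{-d}I-C\end{bmatrix},\\
  Y=I-x^d\begin{bmatrix}C&I\\-C^2&-C\end{bmatrix}.
\end{gather*}
\item[(A2)] For $j=1,\ldots,\log_2(2e)$ compute, modulo $z^{2^j}$,
$$
  E=XWY-I,\qquad X\leftarrow(I-E_-)X,\qquad Y\leftarrow Y(I-E_+).
$$
Let $Q$ be the upper left $m\times m$ block of $Y$. If $d=n$, return $Q$.
\item[(A3)] Starting from $Z=I$, repeat $Z\leftarrow Z(2I-QZ)$, modulo $x^{2e}$ and $z^{2e}$, a total of $\log_2(2e)$ times.
\item[(A4)] In $x^{d-e}(HQ)_-Z$ delete the monomials $x^uz^v$ with $u>e$ or $v\ge 2e$. Keep only the rows with index $\equiv0$ and the columns with index $\equiv1$ modulo $e/d$. The result is the new $H$.
\end{enumerate}

The \emph{depth} of a computation is the length of its longest chain of dependent binary operations. The notation $\softO$ hides powers of $\log n$.

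\begin{theorem}\label{theorem-main}
Let $A$ be an alternating $2n\times 2n$ matrix over a commutative ring $R$.
\begin{enumerate}
\item[(a)] If $n$ is a power of two then, for every chain, the algorithm returns the $2\times 2$ matrix $\pf(J-xJN-xzA)\cdot I$. The coefficient of $(xz)^p$ in its $(1,1)$ entry is $c_p$.
\item[(b)] For every $n\ge2$, the elements $c_1,\ldots,c_n$, and hence $\pf A$, can be computed without divisions or tests in $O(n^\omega)$ ring operations and, simultaneously, in depth $O(\log^2n)$. The computation uses $O(\log n)$ products of polynomial matrices.
\item[(c)] If the nonzero entries of $A$ lie in a given set of $s\ge n$ positions, then $c_1,\ldots,c_n$ can be computed without divisions or tests in $\softO\big(n^2s^{1-1/(\omega-1)}\big)$ ring operations.
\end{enumerate}
\end{theorem}

The iteration of Theorem \ref{theorem-prz} makes $2n-1$ successive matrix products, and costs $O(n^2s)$ in the sparse case. Already with schoolbook matrix multiplication, (b) gives $O(n^3)$ and (c) gives $\softO(n^2\sqrt s)$. These are asymptotic bounds which rely on fast polynomial multiplication, and we make no claim about small matrices. In Section \ref{section-characteristic} we treat other matrices in place of $J$, and recover the traces and the diagonals of all the $F^{p,p}_{AB}$.

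The exponent in (b) can be lowered only by multiplying matrices faster, by a classical argument of Baur and Strassen \cite{baur}. For $n\times n$ matrices $M_1,M_2,M_3$, the polynomial $\det(I+M_1M_2M_3)$ is the determinant of a matrix of order $3n$ with blocks $0,I,M_1,M_2,M_3$. Up to sign it is therefore a Pfaffian of order $6n$. Its partial derivatives in the entries of $M_3$, at $M_3=0$, are the entries of $M_1M_2$, and computing all first derivatives costs only a constant factor more.

Division-free algorithms for the Pfaffian with $O(n^4)$ operations go back to Mahajan, Subramanya and Vinay \cite{msv}; see also Rote \cite{rote}. The best earlier bound over arbitrary rings known to us is Urba\'nska's $\softO(n^{3.03})$ \cite{urbanska}. B\"ar's algorithm \cite{bar} can be run in $O(n^{\omega+1/2})$ operations but divides by integers. If $2$ is invertible in $R$, the operation count in (b) follows from Theorem \ref{theorem-villard} by taking the power series square root of $\det(I-tJ^{-1}A)=\pf(J-tA)^2$. In general this determinant does not even determine the Pfaffian: for $R=\mathbb F_2[\varepsilon]/(\varepsilon^2)$ and $A=\varepsilon J_1$ it equals $1$, as it does for $A=0$. Depth is not addressed in \cite{villard}.

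We take from Villard the plan of repeatedly extending a block Krylov sequence and passing to a submatrix, the choice of these submatrices, and the idea of letting the precision in $z$ grow with the stage. His work rests in turn on Strassen \cite{strassen73}, Kaltofen \cite{kaltofen}, and Kaltofen and Villard \cite{kv}. A note in \cite{villard} reports an independent determinant algorithm, communicated by Giesbrecht. Like ours, it deforms a nilpotent matrix, uses Newton iteration, and ends with an identity of Cayley--Hamilton type. Step (A2) is Hensel lifting of a Wiener--Hopf factorization, and triangular matrices such as $W$ are a standard tool for convolution equations on an interval \cite{bks}. What we add is a deformation inside the alternating matrices which survives every stage and makes the last denominator the Pfaffian itself. The depth bound comes from running (A2) along a rapidly growing chain.

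\section{Proof of Theorem \ref{theorem-main}}
\label{section-proof}

For an alternating matrix $M$ of even order, let $M^*$ be the alternating matrix whose $(i,j)$ entry, for $i<j$, is $(-1)^{i+j}$ times the Pfaffian of $M$ with the rows and columns $i,j$ deleted. The Laplace expansion for Pfaffians \cite[Appendix D]{fulton} gives
\begin{equation}\label{equation-cramer}
  M^*M=\pf M\cdot I.
\end{equation}
If we surround $A$ by a border of zeros and enlarge $J$ accordingly, expansion along the first row shows that $\pf(J-tA)=1+\sum_p c_pt^p$ does not change. So we may assume throughout that $n$ is a power of two.

The nonzero entries of $JN$ lie at the positions $(i,2n-i)$ with $i\neq n,2n$. They equal $1$ for $i<n$ and $-1$ for $i>n$. Hence
\begin{equation}\label{equation-alternating}
  JT=JN+zA\quad\text{is alternating.}
\end{equation}

For $d\mid n$ and $m=2n/d$, let $[M]_d$ denote the $m\times m$ submatrix of a $2n\times 2n$ matrix $M$ in the rows $d,2d,\ldots,2n$ and the columns $1,d+1,\ldots,2n-d+1$. We write $[M]_d=UMV$, where $U$ and $V$ consist of the corresponding rows and columns of the identity matrix. Define
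$$
  G_d=\sum_{i\ge0}[T^i]_d\,x^{i+1-d},
  \qquad
  H_d=\sum_{i=0}^{2d-1}[T^i]_d\,x^{i+1-d}.
$$
We claim that
\begin{equation}\label{equation-invariant}
  H=H_d\quad\text{at the beginning of stage } d.
\end{equation}
For $d=1$ this is the definition of $H$. We assume (\ref{equation-invariant}) for some $d$ and follow that stage. Put $S=R[z]/(z^{2e})$. Below, ``exponent'' always means exponent of $x$.

The $(u,v)$ entry of $N^i$ vanishes unless $u=v+i$, so $[N^i]_d=0$ unless $i\equiv-1\pmod d$. Since $d\mid n$, the matrix $N$ acts as the shift inside each of the $m$ consecutive blocks of $d$ indices. Thus $[N^{d-1}]_d=I$, and $[V,NV,\ldots,N^{d-1}V]$ is a permutation matrix. In particular
\begin{equation}\label{equation-mod-z}
  H\equiv I+x^dC\pmod z,\qquad C=[N^{2d-1}]_d.
\end{equation}

\medskip
{\bf The denominator of $G_d$.}
The following lemma is a form of the standard fact behind block Krylov methods; compare \cite[Lemma 2.1]{villard}.

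\begin{lemma}\label{lemma-denominator}
There is exactly one matrix $P=I+P_1x+\cdots+P_dx^d$, with $m\times m$ coefficients over $S$, such that the coefficients of $x,x^2,\ldots,x^d$ in $G_dP$ vanish. For this $P$, the product $G_dP$ has no positive exponents.
\end{lemma}

\begin{proof}
Let $\Gamma_l$ be the coefficient of $x^l$ in $G_d$. The conditions on $P$ read
$$
  \sum_{j=1}^d\Gamma_{l-j}P_j=-\Gamma_l,\qquad l=1,\ldots,d.
$$
By (\ref{equation-mod-z}), the block matrix $[\Gamma_{l-j}]_{l,j=1}^d$ is the identity modulo $z$. As $z$ is nilpotent in $S$, this matrix is invertible, which proves uniqueness.

Similarly, $[V,TV,\ldots,T^{d-1}V]$ is invertible over $S$, because it is a permutation matrix modulo $z$. So there are $P_1,\ldots,P_d$ such that $\sum_{j=0}^dT^{d-j}VP_j=0$, where $P_0=I$. For every $l\ge1$ the coefficient of $x^l$ in $G_dP$ is then
\[
  \sum_{j=0}^dUT^{l-j+d-1}VP_j=UT^{l-1}\sum_{j=0}^dT^{d-j}VP_j=0.\qedhere
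\]
\end{proof}

\medskip
{\bf Proof that (A2) computes $Q=P$.}
Let $X_0$, $Y_0$ be the initial values of $X$, $Y$, and let $W_0$ be the value of $W$ at $z=0$. Using (\ref{equation-mod-z}) we find
\begin{align*}
  W_0Y_0&=
  \begin{bmatrix}x^{-d}I&0\\I+x^dC&x^dI\end{bmatrix}
  \begin{bmatrix}I-x^dC&-x^dI\\x^dC^2&I+x^dC\end{bmatrix}\\
  &=\begin{bmatrix}x^{-d}I-C&-I\\I&0\end{bmatrix}=X_0^{-1}.
\end{align*}
Thus $X_0$ is invertible over $R[x^{-1}]$. Also $(Y_0-I)^2=0$, so $Y_0$ is invertible over $R[x]$.

We show by induction that after $j\ge0$ passes through (A2):
\begin{enumerate}
\item[(i)] $XWY\equiv I\pmod{z^{2^j}}$;
\item[(ii)] $X$ has no positive exponents, and $Y-I$ has only positive ones;
\item[(iii)] $X\equiv X_0$ and $Y\equiv Y_0\pmod z$.
\end{enumerate}
These hold for $j=0$. If they hold for $j$, then in the next pass $E$, $E_+$ and $E_-$ are divisible by $z^{2^j}$. The update therefore preserves (ii) and (iii), and
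$$
  (I-E_-)(I+E)(I-E_+)\equiv I-E_-+E-E_+=I\pmod{z^{2^{j+1}}},
$$
which is (i) for $j+1$.

Now work over $S_j=R[z]/(z^{2^j})$. By (ii), (iii) and the nilpotency of $z$, the matrix $X$ is invertible over $S_j[x^{-1}]$ and $Y$ is invertible over $S_j[x]$. By (i),
$$
  Y=W^{-1}X^{-1},\qquad X=Y^{-1}W^{-1},\qquad\text{where }
  W^{-1}=\begin{bmatrix}x^{d}I&0\\-H&x^{-d}I\end{bmatrix}.
$$
The exponents of $W^{-1}$ lie in $[-d,d]$. Consequently, after every pass,
\begin{equation}\label{equation-degrees}
  \text{the exponents of $X$ lie in $[-d,0]$ and those of $Y$ in $[0,d]$.}
\end{equation}

After the last pass $S_j=S$, and $Q$ has degree at most $d$ and constant term $I$. The lower left block of $WY=X^{-1}$ is $HQ+x^dY'$, where $Y'$ is the lower left block of $Y$. This sum has no positive exponents, while all exponents of $x^dY'$ exceed $d$ by (ii). So the coefficients of $x,\ldots,x^d$ in $HQ$ vanish. All exponents of $(G_d-H)Q$ also exceed $d$, and Lemma \ref{lemma-denominator} yields
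\begin{equation}\label{equation-fraction}
  Q=P\qquad\text{and}\qquad (HQ)_-=G_dQ\quad\text{over }S.
\end{equation}

\medskip
{\bf Proof that (\ref{equation-invariant}) for $d<n$ implies (\ref{equation-invariant}) for $e$.}
Each pass through (A3) squares $I-QZ$, which is initially divisible by $x$. Hence in the end $QZ\equiv I\pmod{x^{2e}}$ over $S$. The exponents of $x^{d-e}G_d$ are at least $1-e$. By (\ref{equation-fraction}), the matrix $x^{d-e}(HQ)_-Z=x^{d-e}G_dQZ$ therefore agrees with $x^{d-e}G_d$ in all exponents up to $e$. So the deletion of monomials in (A4) leaves
$$
  \sum_{i=0}^{2e-1}[T^i]_d\,x^{i+1-e}
$$
reduced modulo $z^{2e}$. The reduction loses nothing, since $T^i$ has degree at most $i<2e$ in $z$. Row $u$ and column $v$ of $[T^i]_d$ are row $ud$ and column $(v-1)d+1$ of $T^i$. Thus the selection of rows and columns in (A4) turns $[T^i]_d$ into $[T^i]_e$, and the new $H$ is $H_e$.

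\medskip
{\bf Proof of (a).}
Consider the last stage, where $d=e=n$ and $m=2$. By (\ref{equation-alternating}), the matrix $M=J(I-xT)=J-xJN-xzA$ is alternating. Its Pfaffian $q$ equals $1$ at $x=0$ and has degree at most $n$ in each of $x$ and $z$. By (\ref{equation-cramer}),
$$
  q\sum_{i\ge0}T^ix^i=qM^{-1}J=M^*J.
$$
The entries of $M^*$ are, up to sign, Pfaffians of order $2n-2$, so their degree in $x$ is at most $n-1$. It follows that $G_n\cdot qI=x^{1-n}[M^*J]_n$ has no positive exponents. The uniqueness in Lemma \ref{lemma-denominator} and (\ref{equation-fraction}) give $Q=qI$ modulo $z^{2n}$. Since $\deg_zq\le n<2n$, the algorithm returns $qI$ exactly.

In the expansion of $q$, a term with $l$ factors from $xJN$ and $p$ factors from $xzA$ carries the monomial $x^{l+p}z^p$. So the coefficient of $(xz)^p$ collects the terms with $l=0$. It is the coefficient of $t^p$ in $\pf(J-tA)$, which is $c_p$.

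\medskip
{\bf Proof of (b).}
Applied recursively, our fixed bilinear algorithm multiplies $m\times m$ matrices in $O(m^\omega)$ operations and depth $O(\log 2m)$. For polynomials we use the theorem of Cantor and Kaltofen \cite{ck}. It provides a bilinear algorithm with integer coefficients which multiplies two polynomials of degree less than $h$, over any ring, commutative or not, with $O(h\log h)$ products and $O(h\log h\log\log h)$ additions and subtractions.

Fix $\delta>0$ such that $\eta=\omega-2(1+\delta)^2>0$. Fix $h_0\ge2$ for which this algorithm uses at most $h_0^{1+\delta}$ products. Apply it recursively, splitting each polynomial into $h_0$ consecutive pieces, to polynomials of degree less than $h$ whose coefficients are $m\times m$ matrices. There are $O(\log 2h)$ levels of recursion, and each adds a constant to the depth. The total is $O(m^\omega h^{1+\delta})$ operations and depth $O(\log 2mh)$.

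Stage $d$ performs $O(\log 2e)$ products and sums of matrices of order at most $2m$. By (\ref{equation-degrees}), their entries have exponents $O(e)$ in absolute value, and their degree in $z$ is less than $2e$. After a shift by a power of $x$, Kronecker substitution reduces each product to the univariate case with $h=O(e^2)$. Truncations and selections need no arithmetic. So the stage takes
\begin{equation}\label{equation-stage}
  O\big((n/d)^\omega e^{2(1+\delta)}\log 2e\big)
\end{equation}
operations, and each of its products has depth $O(\log n)$.

We choose the chain $d_i=2^{u_i}$, where
$$
  u_0=0,\qquad u_{i+1}=\min\big\{\log_2n,\ \lfloor(1+\delta)u_i\rfloor+1\big\}.
$$
Then $e\le2d^{1+\delta}$ in every stage, and (\ref{equation-stage}) is $O(n^\omega d^{-\eta}\log 2d)$. Since the $d$ are distinct powers of two, the sum over all stages is $O(n^\omega)$. Moreover $u_{i+1}>(1+\delta)u_i$ except possibly at the last step, so $\sum_i(1+u_i)=O(\log n)$. Thus there are $O(\log n)$ products in all, and the depth is $O(\log^2n)$.

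\medskip
{\bf Proof of (c).}
If $s\ge n^{\omega-1}$, the bound follows from (b). Otherwise let $d$ be the largest power of two not exceeding $ns^{-1/(\omega-1)}$. We compute $H_d$ directly from $V,TV,\ldots,T^{2d-1}V$. Each of these matrices has $2n/d$ columns and degree less than $2d$ in $z$. To pass to the next one we multiply at most $4n$ vectors over $R$ by $N$ and by $JA$, which takes $O(ns)$ operations. So $H_d$ costs $O(dns)$.

The analysis of a stage used only (\ref{equation-invariant}), so we may now run the stages $d,2d,4d,\ldots,n$. With the Cantor--Kaltofen algorithm applied directly, stage $d'$ costs $\softO\big((n/d')^\omega d'^{\,2}\big)$. As $\omega>2$, the total is
$$
  \softO\big(dns+n^\omega d^{2-\omega}\big)=\softO\big(n^2s^{1-1/(\omega-1)}\big).
$$
This completes the proof of Theorem \ref{theorem-main}.

\section{Other Pfaffian characteristic polynomials}
\label{section-characteristic}

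Besides the Pfaffian, the iteration of Theorem \ref{theorem-prz} produces sums of products of principal Pfaffians. Let $A[\alpha]$ be the principal submatrix of $A$ on a set $\alpha$ of indices. By \cite[Equation (2.3)]{prz},
\begin{equation}\label{equation-diagonal}
  (F^{p,p}_{AB})_{ii}=
  -\sum_{|\alpha|=2p,\ \min\alpha=i}\pf A[\alpha]\cdot\pf B[\alpha].
\end{equation}
We first express these sums through a single matrix. For a matrix $M$ of even order, let $M^{(k)}$ be its central $2k\times2k$ principal submatrix. Put $\bar\imath=4n+1-i$. Let $D$ be the alternating $4n\times 4n$ matrix with $D_{ij}=a_{ij}$ and $D_{\bar\jmath\,\bar\imath}=b_{ij}$ for $i,j\le 2n$, and with zeros elsewhere. The next lemma is a case of the classical expansion of the Pfaffian of a sum \cite[Lemma 4.2]{stembridge}. We prove it in order to fix the signs.

\begin{lemma}\label{lemma-pair}
For $0\le k\le 2n$,
$$
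  \pf(J_k-tD^{(k)})=\sum_\alpha t^{|\alpha|}\pf A[\alpha]\cdot\pf B[\alpha],
$$
where $\alpha$ runs over the subsets of $\{2n-k+1,\ldots,2n\}$ of even size.
\end{lemma}

\begin{proof}
Expand the Pfaffian over perfect matchings, the sign of a matching being the parity of its number of crossings. The only arcs of nonzero weight between the two halves are the arcs $(i,\bar\imath)$. They have weight $1$ and do not cross each other. If $\alpha$ is the set of indices in the first half not covered by such arcs, then the rest of the matching consists of a matching of $\alpha$ and a matching of $\bar\alpha$.

The number of arcs inside $\alpha$ crossed by a given arc $(i,\bar\imath)$ has the parity of $|\{j\in\alpha: j<i\}|$. The same is true of the arcs inside $\bar\alpha$, so these crossings do not affect the sign. Since reflection preserves crossings, the matchings with a given $\alpha$ contribute $(-t)^{|\alpha|}\pf A[\alpha]\cdot\pf B[\alpha]$, and $|\alpha|$ is even.
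\end{proof}

\begin{proposition}\label{proposition-traces}
For any alternating $A$ and $B$, the traces of $F^{1,1}_{AB},\ldots,F^{n,n}_{AB}$ can be computed without divisions in $O(n^\omega)$ operations and depth $O(\log^2n)$.
\end{proposition}

\begin{proof}
By (\ref{equation-diagonal}) and Lemma \ref{lemma-pair}, the coefficient of $t^{2p}$ in $\pf(J_{2n}-tD)$ is $-\tr F^{p,p}_{AB}$. Apply Theorem \ref{theorem-main}(b) to $D$.
\end{proof}

This covers the Pfaffian characteristic polynomial of \cite[Proposition 3.3]{prz}, whose coefficients are such traces up to sign. For a general $B$ in place of $J$, with no assumption of invertibility, we have a weaker bound.

\begin{proposition}\label{proposition-pencil}
For any alternating $A$ and $B$, the polynomial $\pf(\lambda B-A)$ can be computed without divisions in $\softO(n^3)$ operations in $R$.
\end{proposition}

\begin{proof}
Run the algorithm over $R[\lambda]$ on the matrix $\lambda B-A$, with the chain $1,2,4,\ldots$. In the initial $H$, the coefficient of $z^j$ has degree at most $j$ in $\lambda$. Sums, products and truncations preserve this property. So in stage $d$ the degrees in all three variables are $O(d)$. With Kronecker substitution, the Cantor--Kaltofen algorithm and schoolbook matrix multiplication, each of the $O(\log n)$ stages costs $\softO\big((n/d)^3d^3\big)$.
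\end{proof}

Finally we recover the individual diagonal entries (\ref{equation-diagonal}). The argument does not use Theorem \ref{theorem-main}, and we do not know whether the exponent $\omega$ can be reached here. It combines a block form of Chistov's telescoping product \cite{chistov} with baby steps and giant steps as in Preparata and Sarwate \cite{ps}.

\begin{proposition}\label{proposition-nested}
For any alternating $A$, all the polynomials
$$
  q_k=\pf(J_k-tA^{(k)}),\qquad k=1,\ldots,n,
$$
can be computed without divisions in $O(n^{\omega+1/2}\log n)$ operations. The same bound holds for the diagonals of all the matrices $F^{1,1}_{AB},\ldots,F^{n,n}_{AB}$.
\end{proposition}

\begin{proof}
By (\ref{equation-diagonal}) and Lemma \ref{lemma-pair}, the second assertion follows by applying the first to $D$ and subtracting consecutive polynomials.

For the first, we may assume that $n\ge2$ is a power of two. Let $r$ be the power of two with $n<r^2\le4n$; it divides $n$. We compute in $R[t]/(t^{n+1})$. There a product costs $\softO(n)$ operations, and so does the inversion of an element with constant term $1$, by the division-free iteration in (A3).

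Put $q_0=1$, $K_k=J_k^{-1}A^{(k)}$ and
$$
  L_k=(I-tK_k)^{-1}=(J_k-tA^{(k)})^{-1}J_k.
$$
By (\ref{equation-cramer}), the $(1,1)$ entry of $L_k$ is $q_{k-1}/q_k$. From now on we list the indices of these matrices in the order $1,2k,2,2k-1,\ldots$. Deleting the first $2j$ rows and columns of $K_k$ then leaves $K_{k-j}$. Hence the Schur complement of the leading $2j\times2j$ block of $L_k$ is $L_{k-j}$. It follows that the pivot number $2j+1$ in the Gaussian elimination of $L_k$ is $q_{k-j-1}/q_{k-j}$. For $0\le j<r$, these pivots depend only on the leading $2r\times2r$ block $L'_k$ of $L_k$.

Let $k$ be a multiple of $r$, write $K=K_k$, and let $\Pi$ consist of the first $2r$ columns of the identity matrix of order $2k$. The two matrices
$$
  \begin{bmatrix}\Pi^{\mathsf T}\\ \Pi^{\mathsf T}K^{r}\\ \vdots\\ \Pi^{\mathsf T}K^{(r-1)r}\end{bmatrix}
  \qquad\text{and}\qquad
  \big[\,\Pi,\ K\Pi,\ \ldots,\ K^{r-1}\Pi\,\big]
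$$
have $O(n)$ rows and columns. Each is obtained with $O(\log n)$ matrix products, by repeatedly squaring $K$ and doubling the number of blocks, as in \cite{keller}. The blocks of their product are the matrices $\Pi^{\mathsf T}K^i\Pi$ for $0\le i<r^2$. Since $r^2>n$, this gives $L'_k=\sum_{i\le n}t^i\,\Pi^{\mathsf T}K^i\Pi$ in $O(n^\omega\log n)$ operations.

We have $L'_k\equiv I\pmod t$, so all pivots of $L'_k$ have constant term $1$. Strassen's recursive block inversion \cite{strassen69} finds them with $O(r^\omega)$ operations in $R[t]/(t^{n+1})$, and they are the only elements it inverts. This costs $\softO(n^{1+\omega/2})$ operations in $R$, which is $O(n^\omega)$ because $\omega>2$.

The $n/r$ values $k=r,2r,\ldots,n$ thus yield all the quotients $q_{j-1}/q_j$ in $O(n^{\omega+1/2}\log n)$ operations. Inverting them and forming partial products takes $\softO(n^2)$ more. This determines every $q_k$, since $\deg q_k\le n$.
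\end{proof}

\end{document}
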